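# LIMITS OF STOCHASTIC MODELING WHEN WEAK MODELS ARE JUDGED SEPARATELY

Claude

*Autonomous unpublished manuscript*

Kleinberg proved that a vote of weak models sampled from a uniform collection of enrichment $d$ becomes arbitrarily accurate. He proposed finding such models in parallel, by judging random candidates separately. We will bound what separate judging can achieve on two-class problems with $D$ binary features for which a collection meeting his hypotheses exists. Fix $k$ and $d$, and let $D\to\infty$. Any sum of votes, each computed from the data on $k$ features, then has worst-case error at least that of a majority of $2k-1$ independent votes of bias $d$, however many votes are summed. We will also allow arbitrary regions with bounded votes, screening up to $D^\alpha$ candidates for each one kept, where $k<\alpha<k+1$. For representative training sets, which may be much smaller than $D$, the best worst-case hinge loss of the mean vote is then asymptotically twice the worst-case Bayes error of $k$ weak votes. Exhaustive search over classifiers on $k$ features attains this value.

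*Key words and phrases.* Pattern recognition, stochastic discrimination, random subspaces, lower bounds.

## 1. Introduction

There are two familiar ways to assemble weak classifiers. In boosting, each is chosen to repair the mistakes of its predecessors. In stochastic modeling and the random subspace method, candidates are drawn at random, and each is trained, weighted or discarded without reference to the others. The second way is far easier to run in parallel, and one would like to know what it gives up.

Kleinberg [12] provided a reason to hope that it gives up nothing. Suppose that each set in a collection covers a fraction $a$ of one class and a fraction $b\le a-d$ of the other, on both training and test data. Suppose also that the collection is *uniform*, meaning that points of the same class are covered equally often. He proved that a vote of $O(1/(ud^2))$ random members has expected test error at most $u$. Hoeffding's inequality improves this to $O(d^{-2}\log(1/u))$.

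That theorem takes the uniform collection as given. In the example of [12], it is obtained approximately by retaining the rectangles that are enriched, and the construction is described as fully parallel. We will ask whether the theorem can be extended to include this step. If a uniform collection exists, can some way of judging candidates separately deliver the accuracy it promises?

Our first answer concerns members that read $k$ of $D$ binary features. A member may apply any procedure to the training data on its features and cast any real vote, and the sign of the total decides. For fixed $k$ and $d$, every such rule has error at least
$$\max\Bigl\{\tfrac12\bigl(1-d\sqrt{2k}\bigr),\ \tfrac14(1-d^2)^{2k}\Bigr\}-o(1),\qquad D\to\infty,$$
on some problem having a perfectly uniform collection of one-feature models (Theorem 2). For $d\le 1/2$ and $u\le1/8$, error $u$ therefore requires members that read on the order of $d^{-2}\log(1/u)$ features. This is the size of a finished stochastic model, and it also suffices (Theorem 1). The dimension required in Theorem 2 is enormous. For rules that treat all features alike, dimension polynomial in $1/d$ already forces error near $1/2$ when $kd^2$ is small (Theorem 3).

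Our second answer allows arbitrary subsets of the feature space as candidates, and counts how many are examined for each one kept. We measure failure of uniformity by the hinge loss of the mean vote. Theorems 1 and 4 determine the best worst-case loss at each noninteger power $D^\alpha$, $\alpha>1$. In effect, each factor of $D$ in screening buys one more vote from the uniform collection. This lower bound uses representative training sets of size $D^{o(1)}$. Its consequence for classification error is weaker and is stated separately.

## 2. An example

Let class $+$ consist of the vectors $v\in\{-1,1\}^3$ with exactly two positive entries, and class $-$ of those with exactly one. The three sets $\{v_j=1\}$ form a uniform collection with $a=2/3$ and $b=1/3$. Kleinberg's normalized vote for the $j$th set is $3v_j$. The mean vote $v_1+v_2+v_3$ is exactly the class label.

Now record the five features $(v_1,v_1,v_1,v_2,v_3)$. The uniform collection is still available. But all five features perform equally well on the training set, so a test of enrichment retains all of them or none. Their mean vote has the sign of $v_1$. Its error is $1/3$, that of a single weak model.

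Members reading two features can repair this. Let every feature vote its value, and let every pair of identical features vote $-2/3$ times their value. A feature occurring $n$ times then has total weight $n-\frac23\binom n2$, which equals $1$ for both $n=1$ and $n=3$. However, a polynomial of degree $k$ that vanishes at $0$ cannot equal $1$ at $k+1$ different multiplicities. Our task will be to make this obstruction apply to nonlinear votes, to rules that treat features differently and to regions involving all the features.

Let us first place the question in context. Kleinberg's later implementation [13] promotes uniformity sequentially, by favoring models that cover neglected points, so the practical difficulty is well known. Chen, Huang and Cheng [2] analyze the method under an assumption of near uniformity. For ensembles related to Ho's random subspace method [8], Cannings and Samworth [1] and Tian and Feng [19] bound the excess risk of the vote by a multiple of that of a member. The latter also show that many draws are needed before one subspace covers all the signal features. These results do not exclude a vote that is much better than its members.

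The closest lower bounds concern boosting. Freund [7] bounds the number of weak hypotheses required. Karbasi and Larsen [11], Lyu, Wu and Yang [14] and da Cunha, Høgsgaard and Larsen [3] bound parallelism against an adversarial weak learner. Dagan and Feldman [4] show that nonadaptive statistical queries cannot efficiently learn separators with a margin. In those arguments the learner lacks information. In our problems the label is an affine function of the features, so counts on pairs of features determine a least-squares fit with no training error. The obstacle here lies in having to add up separate judgments.

The notion of order and the use of symmetrization come from Minsky and Papert [16]. Other borrowed ideas will be credited as they arise.

## 3. Some definitions and an upper bound

**NOTATION.** The feature space is $F=\{-1,1\}^D$. A *problem* consists of nonempty training sets $TR_+,TR_-$ and test sets $TE_+,TE_-$ in $F$. We write $r(M,A)=|M\cap A|/|A|$ and $[m]=\{1,\dots,m\}$. A *half-cube* is a set $\{x:x_i=\xi\}$ with $\xi=\pm1$.

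Let $y$ be a fair sign and let $q$ be uniform in $TE_y$. The *error* and *defect* of a real function $Y$ on $F$ are
$$\operatorname{err}(Y)=P(\operatorname{sgn}Y(q)\ne y),\qquad \Delta(Y)=E(1-yY(q))_+,$$
where $\operatorname{sgn}0=1$. Thus the defect is the hinge loss, and $\operatorname{err}(Y)\le\Delta(Y)\le E|Y(q)-y|$. The accuracy used in [12] is $1-2\operatorname{err}(Y)$.

**DEFINITION.** For $0<d<1$, a problem is *$d$-ideal* if there are a nonempty collection $\mathbf N$ of half-cubes and numbers $a,b$ with $a-b\ge d$ such that:

(a) each $M\in\mathbf N$ has $r(M,TR_+)=r(M,TE_+)=a$ and $r(M,TR_-)=r(M,TE_-)=b$;

(b) each point of $TR_+\cup TE_+$ lies in a fraction $a$ of the members of $\mathbf N$, and each point of $TR_-\cup TE_-$ in a fraction $b$.

A problem is *$(\ell,\eta)$-representative* if $|r(M,TR_y)-r(M,TE_y)|\le\eta$ for both $y$ and every region $M$ depending on at most $\ell$ coordinates.

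In an ideal problem, the uniformity, enrichment and indiscernibility hypotheses of [12] hold exactly. Kleinberg's vote $(2\chi_M(q)-a-b)/(a-b)$ has mean $y$ over $\mathbf N$, so the mean vote has defect $0$. A sample of $t$ members has expected error at most $e^{-td^2/2}$.

**DEFINITION.** A *member* consists of $B$ regions of $F$ and a voting function. The regions divide $F$ into cells. The member's *table* lists the number of training points of each class in each cell. Its *vote* at $q$ is an arbitrary real function of the table and the cell containing $q$.

A *rule of order $k$* is a finite sum of votes of members whose regions are at most $k$ half-cubes. The members are specified before the data are seen. The rule is *symmetric* if it applies one voting function to all ordered $k$-tuples of distinct coordinates.

A member can reject itself by voting $0$, weight itself by its accuracy, or fit a classifier to its features. The mean vote of any random member of order $k$ is again a rule of order $k$, so infinite ensembles are included.

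**DEFINITION.** A *filter* is a random member $\omega$, with $B\ge1$ arbitrary regions and vote $X_\omega\in[-1,1]$, whose law does not depend on the data. Put $Z(q)=E_\omega X_\omega(q)$. We say that the filter produces $\lambda Z$ at *cost* $\lambda\ge0$. The number $\lambda$ may depend on all the training data.

Suppose candidates are accepted with probability $p$ and vote $0$ when rejected. The mean accepted vote is then $Z/p$, and its cost $1/p$ is the expected number of candidates examined per acceptance. Allowing votes of size $w$ multiplies the cost by $w$.

**NOTATION.** Let $\beta_k(a,b)$ be the Bayes error, with equal priors, for deciding from $k$ tosses whether a coin has head probability $a$ or $b$. Put
$$\varepsilon_k(d)=\max_{a-b\ge d}\beta_k(a,b),\qquad \mu_k(d)=\beta_k\Bigl(\frac{1+d}2,\frac{1-d}2\Bigr).$$
For odd $k$, $\mu_k(d)$ is the error of a majority vote. The two laws defining $\mu_k(d)$ have Hellinger affinity $(1-d^2)^{k/2}$, so their total variation distance is at most $(1-(1-d^2)^k)^{1/2}$. With Hoeffding's inequality this gives
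$$\max\Bigl\{\frac{1-d\sqrt k}2,\ \frac{(1-d^2)^k}4\Bigr\}\le\mu_k(d)\le\varepsilon_k(d)\le e^{-kd^2/2}.\tag{1}$$

Let us see what exhaustive search achieves. There are at most $2^{2^k}D^k$ regions depending on at most $k$ coordinates. Accept such a region $M$, with vote $2\chi_M-1$, if its training error $\frac12(1-r(M,TR_+)+r(M,TR_-))$ is at most $\varepsilon_k(d)$.

In a $d$-ideal problem some region is accepted. Indeed, the Bayes test applied to $k$ independent members of $\mathbf N$ has expected training error $\beta_k(a,b)$. The mean accepted vote lies in $[-1,1]$, so its defect is twice the average test error of the accepted regions. Alternatively, we may give the $i$th region weight $2^{-i}$, so that the first one accepted decides. We have proved the following.

**THEOREM 1.** *Given $k$ and $d$, there are a filter with $B=1$ and a rule of order $k$ with these properties on every $d$-ideal, $(k,\eta)$-representative problem. The filter produces defect at most $2\varepsilon_k(d)+2\eta$ at cost at most $2^{2^k}D^k$, and the rule has error at most $\varepsilon_k(d)+\eta$.*

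## 4. Mathematical considerations

We begin by generalizing the example. Let $a>b$, with $am$ and $bm$ integers. Let $V_+$ and $V_-$ be the sets of vectors in $\{-1,1\}^m$ with exactly $am$ and $bm$ positive entries, respectively. We will always arrange that every $v\in V=V_+\cup V_-$ has at least $k$ entries of each sign. Put $v_0=1$.

**DEFINITION.** A *labeling* is a map $c:[D]\to\{0,\dots,m\}$. We call $1,\dots,m$ *types*; the label $0$ is padding. Put $x(v)_i=v_{c(i)}$. If every type is used, the associated *copying problem* is
$$TR_y=TE_y=\{x(v):v\in V_y\}.$$

Taking one half-cube of each type shows that this problem is $(a-b)$-ideal. Given a rule of order $k$, write $Y(c,v)$ for its value at $x(v)$. We define this even when some types are unused, by counting vectors $v$ in the tables. Two properties are immediate:

(P1) $Y(c,v)$ is a sum of terms, each depending on $c$ through at most $k$ coordinates.

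(P2) $Y(c,v)$ depends on $v$ only through the types used by $c$. It is unchanged if a type $j$ is renamed as an unused type $j'$ with $v_{j'}=v_j$.

The second holds because $V_+$ and $V_-$ are invariant under permutations.

We will show that rare types cannot be heard over common ones. The first lemma is related to sensitivity bounds for polynomial threshold functions [10]. Its proof uses Erdős's antichain argument [5]. For a function $p$ on $\{0,1\}^R$, let $\partial_ip(x)$ be its value with $x_i=1$ minus its value with $x_i=0$.

**LEMMA 1.** *Let $\phi_k(R,\theta)$ be the supremum, over polynomials $p$ of degree at most $k$, of $P(|\partial_ip(x)|>\theta|p(x)|)$, where $x$ and $i$ are independent and uniform. For fixed $k$ and $\theta>0$, $\phi_k(R,\theta)\to0$ as $R\to\infty$.*

PROOF. We use induction on $k$, the case $k=0$ being trivial. Fix $s$, and take a random $s$-dimensional subcube. Call it regular if $|\partial_j\partial_ip|\le|\partial_ip|/(2s)$ at all its vertices, for all pairs of distinct directions $i,j$ of the subcube. It fails to be regular with probability at most $s^22^s\phi_{k-1}(R-1,1/(2s))$, which tends to $0$.

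On a regular subcube, each $\partial_ip$ either vanishes identically or keeps its sign and varies by a factor of at most $2$. Rank the directions so that the minima of $|\partial_ip|$ are $w_1\ge\dots\ge w_s$. If the direction of rank $\rho$ satisfies $|\partial_ip(x)|>\theta|p(x)|$, then $w_\rho>0$ and $|p(x)|<2w_\rho/\theta$.

Fix the coordinates of rank greater than $\rho$. After reflections, $p$ increases by at least $w_\rho$ along every upward edge of the remaining cube. The points at which $p$ lies in a half-open interval of length $w_\rho$ therefore form an antichain. By Sperner's theorem they have probability at most $\rho^{-1/2}$. The event in question thus has probability at most $\lceil4/\theta\rceil\rho^{-1/2}$. Averaging over $\rho$ gives $\limsup_R\phi_k(R,\theta)\le2\lceil4/\theta\rceil s^{-1/2}$, and $s$ was arbitrary. □

**LEMMA 2.** *Fix $k,V,L$ and $\theta,\eta\in(0,1)$. For large $D$ there are random disjoint blocks $G_1,\dots,G_L\subset[D]$ such that, for each rule of order $k$, the following holds with probability at least $1-\eta$. All blocks are nonempty. Moreover, let $c$ be any labeling that is constant on blocks and $0$ outside them, with label $0$ on $G_{l'}$ and label $j\ne0$ on $G_l$, where $l'<l$. If $c'$ results from relabeling $G_{l'}$ as $j$, then*
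$$|Y(c',v)-Y(c,v)|\le\theta|Y(c,v)|\quad\text{for all }v\in V.\tag{2}$$

PROOF. We will choose integers $R_1<\dots<R_L$. Take uniformly random disjoint ordered lists $A_l$ of $R_l$ coordinates. Put each element of $A_l$ into $G_l$ on the toss of a fair coin. If $R_1$ is large, all blocks are nonempty with probability at least $1-\eta/2$.

Fix $v,l',l$ and the block labels. Go through $A_{l'}$ in order, relabeling those coordinates that belong to $G_{l'}$. Consider a step at which a coordinate $i$ is relabeled. Condition on the unordered set $A=A_l\cup\{i\}$, on all list entries outside it, and on all coins except those for $A_l$.

Then $i$ is uniform in $A$, and the indicator $x\in\{0,1\}^A$ of $G_l$ is uniform subject to $x_i=0$. By (P1), the current value of $Y$ is a fixed polynomial of degree at most $k$ in $x$. Put $\theta_l=\theta/(2R_{l-1})$. The step changes $Y$ by more than $\theta_l|Y|$ with probability at most $2\phi_k(R_l+1,\theta_l)$. If no step does so, the total change is at most $(e^{\theta/2}-1)|Y(c,v)|$, which gives (2).

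For a given $l$ there are at most $2^m(m+1)^LLR_{l-1}$ steps to consider. By Lemma 1, we can choose $R_2,R_3,\dots$ successively so that the total failure probability is at most $\eta/2$. □

We now assign types to blocks at random. The use of many widely separated scales is akin to the lower bound for approximating OR in [15].

**THEOREM 2.** *Fix $k\ge1$, $0<d<1$ and $\eta>0$. For all sufficiently large $D$, there is a distribution on $d$-ideal problems with $TR=TE$ under which every rule of order $k$ has expected error at least $\mu_{2k-1}(d)-\eta$.*

Since the distribution does not depend on the rule, the bound also applies to randomly generated ensembles of any size.

PROOF. It suffices to prove the bound with $3\eta$ in place of $\eta$. Choose a rational $a$ slightly greater than $(1+d)/2$, put $b=1-a$, and take $m$ large. We can arrange that the majority of $v_1,\dots,v_{2k-1}$ has error at least $\mu_{2k-1}(d)-\eta$.

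Put $\theta'=8^{-m}/2$ and $\theta=4^{-k}\theta'$. Apply Lemma 2 with $L$ large, and choose a uniformly random $m$-subset $l(1)>\dots>l(m)$ of $[L]$. Give $G_{l(j)}$ type $j$, and make all other coordinates padding. This is our random problem. If a block is empty, substitute any copying problem.

Fix a rule and blocks for which the conclusion of Lemma 2 holds. Consider any $v$, any block labeling, a type $j$ and padding blocks $l_0<\dots<l_k$. For $S\subset\{l_0,\dots,l_k\}$, let $z_S$ be the value of $Y$ after the blocks in $S$ are relabeled $j$. Write $z_l$ for $z_{\{l\}}$. Each term in (P1) misses one of these blocks, so $\sum_S(-1)^{|S|}z_S=0$.

For nonempty $S$ not containing $l_0$, repeated use of (2) gives
$$|z_{S\cup\{l_0\}}-z_S|\le\theta|z_S|\le\theta2^k|z_{\max S}|.$$
Pairing $S$ with $S\cup\{l_0\}$ in the alternating sum, we obtain
$$|z_{l_0}-z_\varnothing|\le\theta'\max_{1\le i\le k}|z_{l_i}|.\tag{3}$$
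It follows that at most $k$ padding blocks $l$ have $|z_l|<|z_\varnothing|/2$. It also follows that, for each $l_0$, fewer than $k$ padding blocks $l>l_0$ have $\theta'|z_l|<|z_{l_0}-z_\varnothing|$.

For $T\subset[m]$, let $Y(T)$ be the value at $v$ in our random problem after the types outside $T$ are turned into padding. We claim that, with probability at least $1-\eta$, the following hold for all $v$ and $T$:
$$|Y(T)|\le2|Y(T\cup\{j\})|\qquad(j\notin T),\tag{4}$$
$$|Y(T\cup\{j'\})-Y(T)|\le\theta'|Y(T\cup\{j\})|\qquad(j,j'\notin T,\ j<j',\ v_j=v_{j'}).\tag{5}$$
In (5), use (P2) to rename $j'$ as $j$, and take $l_0=l(j')$. Each inequality can then fail only if $l(j)$ is one of at most $k$ values determined by the other levels. This has probability at most $k\binom L{m-1}/\binom Lm$. The number of inequalities does not depend on $L$, so the claim holds for large $L$.

Assume (4) and (5). Let $K$ consist of the first $k$ positive and the first $k$ negative positions of $v$. Put $\widehat Y(T)=\sum_{S\subset T}(-1)^{|T\setminus S|}Y(S)$, which vanishes for $|T|>k$ by (P1). Then
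$$Y([m])-Y(K)=\sum_{T\not\subset K,\ |T|\le k}\widehat Y(T).$$
For each such $T$, pick $j'\in T\setminus K$. Some $j\in K\setminus T$ has $j<j'$ and $v_j=v_{j'}$. Now $\widehat Y(T)$ is a signed sum of the differences $Y(S\cup\{j'\})-Y(S)$ over $S\subset T\setminus\{j'\}$. By (5) and (4), each difference is at most $\theta'2^m|Y([m])|$ in absolute value. Hence
$$|Y([m])-Y(K)|\le8^m\theta'|Y([m])|=\tfrac12|Y([m])|.$$

The decision is therefore $\operatorname{sgn}Y(K)$. By (P2), it is determined by reading $v$ until each sign has appeared $k$ times. Since $b=1-a$, such a prefix is at least as likely under the class of its more frequent sign as under the other class. An optimal decision from the prefix is thus the sign that first appeared $k$ times, which is the majority of the first $2k-1$ entries. With probability at least $1-2\eta$, the error is consequently at least $\mu_{2k-1}(d)-\eta$. □

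Exact duplicates are not essential. Replace each coordinate $x_i$ by the four coordinates of $x_i\xi_i$, where $\xi_i\in\{-1,1\}^4$ has exactly one negative entry, and include all choices of $\xi=(\xi_i)$. The new problem is $(d/2)$-ideal, and any two features agree on between $3/8$ and $5/8$ of each class. For each fixed $\xi$ at the test point, a rule of order k for the new problem is one for the old. The bound $\mu_{2k-1}(d)-\eta$ therefore persists.

Let us turn to symmetric rules, such as the mean vote of boxes sampled without preference among the coordinates. Write $n_j=|c^{-1}(j)|$ for $j\in[m]$.

**DEFINITION.** For $\alpha\in\mathbb Z_{\ge0}^m$ and $v\in V$, the *shape* of $(\alpha,v)$ is the pair of multisets formed by the nonzero $\alpha_j$ with $v_j=1$ and with $v_j=-1$. Let $\mathcal P$ be the finite-dimensional space of functions
$$P(n,v)=\sum_{|\alpha|\le k}\gamma(\alpha,v)\,n^\alpha$$
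whose coefficients depend only on shape.

Equivalently, $P$ is a polynomial of degree at most $k$ that is symmetric in each of the two lists $(n_j1_{v_j=1})_j$ and $(n_j1_{v_j=-1})_j$. In particular, $P$ is a function of the first $k$ power sums of each list.

Consider a set of $k$ coordinates containing $\alpha_j$ of type $j$, the rest being padding. Under a symmetric rule, its total vote depends only on the shape of $(\alpha,v)$. The number of such sets is $\binom{D-\sum n_j}{k-|\alpha|}\prod_j\binom{n_j}{\alpha_j}$. Summing over $\alpha$ proves the next lemma.

**LEMMA 3.** *For every symmetric rule of order $k$ there is $P\in\mathcal P$ with $Y(c,v)=P(n,v)$.*

**THEOREM 3.** *There is an absolute constant $C$ with the following property. If $0<d\le1/10$, $1\le k\le d^{-2}$ and $D\ge d^{-C}$, then every symmetric rule of order $k$ has error at least*
$$\tfrac12-Cd\sqrt{k+\log(1/d)}$$
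*on some $d$-ideal problem with $TR=TE$.*

PROOF. Put $i_0=\lceil6\log(1/d)\rceil$, $s=k+i_0$, $H=4s$ and $m=\lceil H^2/d\rceil$. Let $am=\lceil(1+d)m/2\rceil$ and $b=1-a$, so that $d\le a-b\le2d$ and $b\ge0.4$. In either class, the first $H$ entries of $v$ are within total variation distance $d$ of independent tosses.

Call $v$ typical if, for both signs and all $i_0\le i\le s$, the $i$th entry of that sign has index less than $4i$. By Hoeffding's inequality, the atypical vectors have probability at most $d+2\sum_{i\ge i_0}e^{-i/6}=O(d)$.

Put $\Lambda=e^{i_0}$ and $K=\lceil s^2m\Lambda/d\rceil$. For $j\le H$, draw $x_j$ independently and uniformly from $[K(j^{64}+1),K(j^{64}+2))$, and set $n_j=\lfloor x_j\rfloor$. For $j>H$ set $n_j=1$. Then $\sum n_j\le d^{-C}$ for a suitable $C$. Write $P(x,w,v)$ for the polynomial of Lemma 3 with the first $H$ multiplicities equal to $x$ and all others equal to $w$. We will absorb the last $m-H$ types into a small change of $x$.

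Fix a typical $v$ and a sign. Let $z_1<\dots<z_s$ be the values $x_j$ for the first $s$ types of that sign, each allowed to move by at most $K$. Then $z_i=Kt_i^{64}$, where $|t_i-t_l|\ge|i-l|/2$ and $1\le t_i\le4\max(i,i_0)$. For $0\le w\le1$, the Lagrange basis polynomials on these nodes satisfy
$$|L_i(w)|\le\prod_{l\ne i}\Bigl|1-\frac{z_i}{z_l}\Bigr|^{-1}\le\prod_{u\ge1}\Bigl(1+\frac{t_i^2}{(16u)^2}\Bigr)\prod_{u=1}^{i-1}\frac{t_i}{32u}\le e^{\pi t_i/16}\frac{(t_i/32)^{i-1}}{(i-1)!}.$$
Here we used $z_{i+u}/z_i-1\ge(16u/t_i)^2$, $z_i/z_{i-u}-1\ge32u/t_i$ and the product formula for $\sinh$. For $i\ge i_0$, the bound is at most $e^{\pi i/4}(e/8)^{i-1}<3$. For $i<i_0$, it is at most $e^{t_i/4}$. In both cases $|L_i(w)|\le\Lambda$.

Let $m'$ be the number of types beyond $H$ having the chosen sign. Lower $w$ from $1$ to $0$ while moving the nodes according to $z_i'(w)=-m'L_i(w)$. By Lagrange's formula, $\sum_iz_i^p+m'w^p$ stays constant for $1\le p\le s$. Each node moves by at most $m\Lambda<K$, so the motion stays in the allowed range. Doing this for both signs gives a map $\Phi$ with
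$$P(x,1,v)=P(\Phi x,0,v).$$

In power-sum coordinates for the two sets of nodes, $\Phi$ is a translation. It is therefore injective, and its Jacobian is a ratio of Vandermonde determinants. Each gap between nodes is at least $K$ and changes by at most $2m\Lambda$, so the Jacobian is at least $(1+2m\Lambda/K)^{-s^2}$. Also, $\Phi x$ leaves the sampling box with probability at most $4sm\Lambda/K$. The laws of $x$ and $\Phi x$ are thus within $O(d)$ in total variation.

Finally, round the $x_j$ one at a time. A nonzero polynomial of degree at most $k$ has at most $k$ roots, so rounding changes the decision with probability at most $Hk/K=O(d)$. For typical $v$, the probability of deciding $+$ is therefore within $O(d)$ of the probability that $P(x,0,v)\ge0$. The latter depends only on $v_1,\dots,v_H$. By (1), the expected error is at least $\frac12(1-2d\sqrt H)-O(d)$. □

## 5. A geometric interpretation and arbitrary regions

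For $v\in V$, let $y$ be its class, and let $E$ average over $V$ with equal weight on the two classes. Each choice of multiplicities $n$ and weights $h:V\to[0,1]$ gives a point in the dual space of $\mathcal P$, namely
$$P\longmapsto E[h(v)\,y\,P(n,v)].$$
We will show that the origin lies in the convex hull of these points, even when $h$ must have substantial mass. Thus there is a portion of the data on which no polynomial vote has any advantage on average. This is the duality behind Impagliazzo's hard-core lemma [9].

**LEMMA 4.** *Fix $k\ge1$ and $d,\eta\in(0,1)$. There are $m,a,b$ with $a-b\ge d$, and a finitely supported random pair $(n,h)$, with the following properties. The entries of $n$ are positive integers, $h:V\to[0,1]$ has $Eh\ge2\varepsilon_k(d)-\eta$, and*
$$E_{(n,h)}E[h(v)\,y\,P(n,v)]=0\quad\text{for every }P\in\mathcal P.$$

PROOF. Let $\pi_y$ be the law of $u=(v_1,\dots,v_k)$ in class $y$, and put $\pi=\min(\pi_+,\pi_-)$. Choose rational $a,b\in(0,1)$ with $a-b\ge d$, and then $m$, so that $\sum_u\pi(u)\ge2\varepsilon_k(d)-\eta/2$. Put $\theta=\frac\eta4\min_u\pi(u)>0$.

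We first construct a finite list of vectors $n$. Let $A$ be the number of $\alpha$ with $|\alpha|\le k$, let $J$ be the number of their shapes, and put $Q=(k+1)^m$. Define
$$\kappa_0=1,\qquad L_i=\Bigl\lceil\frac{2A}{\theta\kappa_i}\Bigr\rceil,\qquad\kappa_{i+1}=\frac{\theta\kappa_i}{2AL_i^Q}\qquad(0\le i\le J).$$
The $i$th vector is $n_j=L_i^{(k+1)^{m-j}}$. Its monomials $n^\alpha$ are distinct powers of $L_i$, all less than $L_i^Q$.

Let $P\in\mathcal P$ be nonzero, scaled so that $\max|\gamma|=1$. For some $i\le J$, no coefficient has absolute value in $(\kappa_{i+1},\kappa_i)$. Use the $i$th vector. Let $n^{\alpha^*}$ be the largest monomial for which $|\gamma(\alpha^*,v)|\ge\kappa_i$ for some $v$.

The support of $\alpha^*$ lies in $[k]$. Otherwise, exchanging a later nonzero entry with an earlier zero entry, and making the same exchange in $v$, would preserve the shape and enlarge the monomial. Hence $g=\gamma(\alpha^*,v)$ is a function of $u$ alone, and for all $v$,
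$$\bigl|P(n,v)/n^{\alpha^*}-g(u)\bigr|\le A/L_i+A\kappa_{i+1}L_i^Q\le\theta\max|g|.$$

Now put
$$h(v)=\frac{\pi(u)}{\pi_y(u)}\Bigl(1-\frac\eta2\,1_{yg(u)>0}\Bigr).$$
Then $Eh\ge2\varepsilon_k(d)-\eta$, and
$$E[hyg]=-\frac\eta4\sum_u\pi(u)|g(u)|\le-\theta\max|g|.$$
Consequently $E[hyP(n,v)]\le0$.

The functionals with $n$ in our list and $Eh\ge2\varepsilon_k(d)-\eta$ form a compact set. We have shown that no $P$ makes all of them positive. By the separating hyperplane theorem, the origin is a finite convex combination of them. □

To handle arbitrary regions, we hide a copying problem among noise coordinates, a device used for other lower bounds by Shamir [18]. The point of the proof is that an interaction among $t$ hidden coordinates contributes only $D^{-t+o(1)}$ to the mean vote, whatever the regions are.

**THEOREM 4.** *Fix $k,\ell\ge1$ and $d,\eta,\delta\in(0,1)$. For each $D$, let a filter be given with $B=D^{o(1)}$. For all sufficiently large $D$, there is a $d$-ideal, $(\ell,\eta)$-representative problem with $O(\log^2D)$ training points on which*
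$$\Delta(\lambda Z)\ge2\varepsilon_k(d)-\eta\qquad\text{for every }0\le\lambda\le D^{k+1-\delta}.$$

PROOF. Apply Lemma 4 with $\eta/2$, and draw $(n,h)$. Take a set $I$ of slots, $n_j$ of type $j$, and write $j(i)$ for the type of slot $i$. The size of $I$ is bounded independently of $D$. Choose a uniform injection $\sigma:I\to[D]$ and independent fair signs $\xi_i$. For $v\in V$, define the subcube
$$C_v=\{x:x_{\sigma(i)}=\xi_iv_{j(i)}\text{ for all }i\in I\}.$$
Let $TE_y$ be the union of the $C_v$ over $v\in V_y$. Form $TR_y$ by drawing $R=\lceil\log^2D\rceil$ independent uniform points from each of these subcubes. There are $\nu=R|V|$ draws in all.

Call the outcome good if the draws are distinct and the problem is $(\ell,\eta)$-representative. A good outcome is $d$-ideal, as one sees by taking one slot of each type. By Hoeffding's inequality, a bad outcome has probability at most
$$\nu^22^{|I|-D}+4\cdot2^{2^\ell}D^\ell e^{-2\eta^2R},$$
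which is smaller than every fixed power of $1/D$. For now we retain the bad outcomes, counting repeated points with multiplicity.

Fix $n$ and the vector $v$ of the test point. For $z\in[-1,1]^I$, modify the experiment as follows. A training or test point belonging to $v'$ is given independent coordinates, with mean $z_iv'_{j(i)}$ at $\sigma(i)$ and mean $0$ elsewhere. Let $G(z)$ be the expected vote of the member $\omega$, given $\omega$ and $\sigma$. Our actual experiment has $z=\xi$. For $T\subset I$, put
$$W(T)=E_{\omega,\sigma,\xi}\,G(\xi1_T),\qquad\widehat W(T)=\sum_{S\subset T}(-1)^{|T\setminus S|}W(S).$$
The expected value of $Z(q)$, given $n$ and $v$, is $W(I)=\sum_T\widehat W(T)$.

Suppose $T$ contains $\alpha_j$ slots of type $j$. Then $W(T)$ and $\widehat W(T)$ depend only on the shape of $(\alpha,v)$, and not on $n$. Indeed, $\sigma$ restricted to $T$ is a uniform injection, and permuting types merely permutes the training draws within each class. There are $\prod_j\binom{n_j}{\alpha_j}$ such sets $T$. Hence
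$$\sum_{|T|\le k}\widehat W(T)=P(n,v)\quad\text{for a single }P\in\mathcal P.\tag{6}$$

Let us bound $\widehat W(T)$ when $|T|=t>k$. For each nonempty cell $\Gamma$ of $\omega$, let $f_\Gamma$ be its indicator and $\rho_\Gamma$ its density in $F$. For $S\subset[D]$, let $\hat f_\Gamma(S)$ be the mean of $f_\Gamma(x)\prod_{i\in S}x_i$ over $F$, and put $A(S)=\sum_\Gamma|\hat f_\Gamma(S)|$.

The hypercontractive inequality ([17], Chapter 9) states that $\sum_S(p-1)^{|S|}\hat f(S)^2\le\|f\|_p^2$ for $1\le p\le2$. We apply Cauchy–Schwarz and then take $p=1+1/B$ to get
$$\sum_{|S|=s}A(S)^2\le\sum_\Gamma\frac1{\rho_\Gamma}\sum_{|S|=s}\hat f_\Gamma(S)^2\le B^s\sum_\Gamma\rho_\Gamma^{1-2/(B+1)}\le4B^s.\tag{7}$$
The last step uses concavity and the fact that there are at most $2^B$ cells.

Set $z_i=0$ outside $T$. Because the signs are fair, $\widehat W(T)$ is obtained by applying the operation
$$g\longmapsto\frac{g(1)+g(-1)}2-g(0)=\frac12\int_{-1}^1(1-|z|)\,g''(z)\,dz$$
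to $G$ in each variable of $T$, and then averaging over $\omega$ and $\sigma$. Thus
$$|\widehat W(T)|\le E_{\omega,\sigma}\sup_z\Bigl|\prod_{i\in T}\frac{\partial^2}{\partial z_i^2}\,G(z)\Bigr|.$$

Now $G$ is a sum, over the cells of the $\nu+1$ points, of a vote times a product of cell probabilities. For a point belonging to $v'$, the probability of $\Gamma$ is the multilinear expression
$$\sum_{S\subset T}\hat f_\Gamma(\sigma S)\prod_{i\in S}z_iv'_{j(i)}.$$
Leibniz's rule gives at most $(\nu+1)^{2t}$ terms. In a nonzero term, the two derivatives in $z_i$ fall on different points.

We bound the vote by $1$ and sum absolute values over cells. An undifferentiated point contributes a factor $1$. A point differentiated in the variables of $U$ contributes at most $\sum_{U\subset S\subset T}A(\sigma S)$. Each term is therefore bounded, uniformly in $z$, by a sum of at most $2^{2t^2}$ products $\prod_lA(\sigma S_l)$. Each product has at most $2t$ factors, and every slot of $T$ lies in at least two of the sets $S_l$.

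Regard each factor as a function on $[D]^{S_l}$, equal to $0$ on noninjective maps. The sum of the product over $[D]^T$ is at most the product of the $\ell^2$ norms of the factors. This is a case of Finner's inequality [6]. It follows by summing out one slot at a time, since $\sum_i\prod_l|g_l(i)|\le\prod_l\|g_l\|_2$ whenever there are at least two factors. By (7), each squared norm is at most $4\,t!\,B^t$. Dividing by the number of injections gives
$$|\widehat W(T)|\le\frac{(\nu+1)^{2t}\,2^{2t^2}\,(4\,t!\,B^t)^t}{D(D-1)\cdots(D-t+1)}=D^{-t+o(1)}.\tag{8}$$

Regard $h$ as a function on the test set, constant on each $C_v$. By (6), (8) and Lemma 4, the average of $E[hyZ(q)]$ over all our random choices is at most $D^{-k-1+o(1)}$. Since $|Z|\le1$, the bad outcomes contribute negligibly. Some good outcome therefore has
$$Eh\ge2\varepsilon_k(d)-\eta/2,\qquad E[hyZ(q)]\le D^{-k-1+o(1)}.\tag{9}$$
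On this problem, $\Delta(\lambda Z)\ge E[h(1-\lambda yZ)]\ge2\varepsilon_k(d)-\eta/2-D^{-\delta+o(1)}$. □

Taking $\ell\ge k+1$, Theorem 1 shows that neither the constant $2\varepsilon_k(d)$ nor, whenever $\varepsilon_{k+1}(d)<\varepsilon_k(d)$, the exponent $k+1$ can be improved. By (1), for fixed $d\le1/2$ and $u\le1/4$, guaranteeing defect $u$ on sufficiently representative ideal problems costs
$$D^{\Theta(d^{-2}\log(1/u))}\qquad\text{as }D\to\infty.$$

A large defect need not mean a large error, and we do not obtain a constant lower bound on the error for arbitrary regions. Still, (9) rules out the $O(1/t)$ error rate that [12] proves for $t$ draws from a uniform collection.

**COROLLARY.** *In Theorem 4, let $\eta\le\varepsilon_k(d)/5$. Suppose that accepted members vote $\pm1$, that rejected members vote $0$, and that the acceptance probability $p$ is at least $D^{-(k+1-\delta)}$ on the problem constructed. Then, for large $D$ and every odd $t\le D^\delta$, the majority of $t$ independent accepted members has expected test error at least $\varepsilon_k(d)/(7\sqrt t)$.*

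PROOF. Put $u=yZ(q)/p\in[-1,1]$. By (1), the majority errs at $q$ with probability at least $1/4$ whenever $u\le1/(2\sqrt t)$. For every $u$, its error probability is therefore at least $(1/(2\sqrt t)-u)/6$. Multiply by $h$, average, and apply (9). The expected error is at least $0.15\,\varepsilon_k(d)/\sqrt t-D^{-\delta+o(1)}$, which suffices since $\sqrt t\le D^{\delta/2}$. □
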